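\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\U{\mathcal{U}}
\def\rem{\mathrm{rem}}
\def\sd{\mathbin{\triangle}}

\title{Variable Selection in Causal Inference:\\ Sharp Thresholds for the Oracle Property Under Finite Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariates for causal adjustment can be chosen by penalizing a joint likelihood for response and treatment. We determine how far the oracle property of such methods extends when there are $p$ parameters, $s$ of them active, and the score is only assumed to have finite variance. The likelihood may be misspecified and need not have a second derivative. If the \emph{expected} score has H\"older smoothness $m>1$, the signal strength needed for exact selection has order $\sqrt{\log p/n}+(s/n)^{m/2}$, and the oracle limit law is attainable precisely when $s=o(n^{1-1/m})$. One procedure attains both thresholds, and neither can be improved over this class of models. For the usual linear and logistic working models, the oracle property follows whenever $s\log p\le n^{1-\epsilon}$. We also obtain the limit law of a doubly robust treatment effect estimator.
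\end{abstract}

\section{Introduction}

An analyst who estimates a treatment effect from observational data must decide which covariates enter the response model and the treatment model. Ertefaie, Asgharian and Stephens (2013) make both decisions by penalizing one joint likelihood. Their main theorem is an \emph{oracle property}: (a) the zero coefficients are estimated as zero with probability tending to one, and (b) the others have the normal limit that would apply if the zeros were known. They ask for finite Fisher information and avoid second derivatives of the density. Their dimension is fixed, however, and their limits are pointwise. They name growing dimension as an open extension.

Existing extensions restrict both the model and the number $s$ of active parameters. Fan and Peng (2004) treat general smooth likelihoods with at most $o(n^{1/3})$ parameters. Fan and Lv (2011) allow exponentially many covariates in generalized linear models with light tails, and obtain (b) for $s=o(n^{1/3})$. Fan, Xue and Zou (2014) and Loh and Wainwright (2017) give conditions under which a penalized estimator equals the estimator fitted on the true support. That estimator is in general biased beyond $s=\sqrt n$ (Portnoy, 1988). In causal inference, Shortreed and Ertefaie (2017) and Tang et al.\ (2023) prove pointwise oracle results for an adjustment set of fixed size. The optimal signal strength $\sqrt{\log p/n}$ for selection is well understood in linear regression (Wainwright, 2009; Zhang et al., 2025).

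A separate literature passes the $\sqrt n$ barrier when no selection is involved. Lin et al.\ (2024) show that the jackknife reaches dimension nearly $n^{2/3}$ for three times differentiable estimating functions with sub-exponential tails. For a \emph{known} functional of smoothness $m$ in dimension $d$, the rate $n^{-1/2}+(d/n)^{m/2}$ comes from a line of work begun by Ibragimov, Nemirovski and Khasminskii (1986); see Koltchinskii and Zhilova (2021). Koltchinskii and Li (2023) attain it from a base estimator that is already root-$n$ accurate in each direction. Chang and Kuchibhotla (2026) reach $d\log^2n=o(n)$ for linear projection coefficients. In our problem the expected score is unknown, such a base estimator has to be built, and the support has to be found.

The objective of this paper is to find the limits of the oracle property for a general likelihood, with two moments and one derivative. Suppose that the expected score has smoothness $m$. We show that exact selection requires, and is possible at, signal strength of order
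\[
\sqrt{\log p/n}+(s/n)^{m/2},
\]
and that (b) is attainable if and only if $s=o(n^{1-1/m})$. The results are uniform over the model class and need no incoherence condition. To our knowledge, the second term in the selection threshold has not appeared before. Nor has an oracle property for general likelihoods with $s\gg\sqrt n$, even under light tails.

As in the original paper, we consider a single time point and assume no unmeasured confounding. That assumption is used only to interpret the estimand.

\section{Preliminaries \& Notation}

Let $Z_i=(Y_i,D_i,X_i)$, $i\le n$, be independent copies of the response, the binary treatment and the covariates. For $U\subset\{1,\dots,p\}$, let $\R^U$ be the vectors supported on $U$, and let $x_U$ be the projection of $x$ on $\R^U$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\ell=\log(p\vee n)$.

\subsection{The working likelihood}

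Consider a working model $f(z;\eta)=f(y|d,x;\eta)\Pr(d|x;\eta)$ with $\eta\in\R^p$. The two factors may share coefficients, and either may be wrong. The law of $X$ is unknown. Put
\[
g(z;\eta)=-\nabla_\eta\log f(z;\eta),\qquad L(\eta)=-\E\log f(Z;\eta),\qquad G(\eta)=\E g(Z;\eta).
\]
The target $\eta_0$ solves $G(\eta_0)=0$. A known set $B$ of coordinates, such as the treatment coefficient, is not penalized. The active set is $S_0=B\cup\mathrm{supp}(\eta_0)$. We write $s$ for a known upper bound on $|S_0|$, and $\rho$ for a lower bound on $|\eta_{0j}|$ over $j\in S_0\setminus B$. Let $J=\nabla^2L(\eta_0)$, $J_0=J_{S_0S_0}$ and $\Sigma_0=\mathrm{var}\{g_{S_0}(Z;\eta_0)\}$.

Our conditions A1--A5 are listed in Appendix A. They involve a smoothness index $m>1$, an integer bound $K\ge2$, a radius $r_0$ and an exponent $\kappa$, all fixed and known. Throughout, $k=\lceil m\rceil-1$. Constants $c,C$ depend only on these quantities, and $n$ is taken large. Everything else may vary with $n$, so all limits are uniform over the models satisfying the conditions.

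\subsection{Penalized estimation}

For $U\supset B$, let $\eta_U$ minimize $L$ over $\{\eta\in\R^U:\|\eta-\eta_0\|\le r_0\}$. Define the penalized criterion and its gradient step by
\[
F(U)=L(\eta_U)+\tfrac12K\lambda^2|U|,\qquad v(U)=\eta_U-G(\eta_U)/K,
\]
with $F(U)=\infty$ if the feasible set is empty. If $v(U)$ were known, we could decrease $F$ by replacing $U$ with $B\cup\{j:|v_j(U)|>\lambda\}$. This is a penalized form of hard thresholding pursuit (Foucart, 2011), related to the forward--backward method of Zhang (2011). Our task is to estimate $v(U)$ well enough along a random sequence of sets. We use three devices.

\emph{Median of means.} The estimate at level $t$ splits $N$ observations into $\lceil8t\rceil$ equal blocks and takes the median of the block averages. If the variance is at most $\sigma^2$ and $1\le t\le N/16$, then
\begin{equation}\label{mom}
\Pr\{|\text{estimate}-\text{mean}|>C\sigma\sqrt{t/N}\}\le e^{-t};
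\end{equation}
see Lugosi and Mendelson (2019). For vectors it is applied to each coordinate.

\emph{Graded splits.} Let $R=\lceil\log^2n\rceil$ and $\nu_r=(R-r+1)^2$. A graded split of $N$ observations consists of disjoint batches of sizes $\lfloor N/(2\nu_r)\rfloor$, $r=1,\dots,R$. Since $\nu_i\le\nu_r(r-i+1)^2$ for $i\le r$, for fixed $\varrho\in(0,1)$ and $t>0$ we have
\begin{equation}\label{rec}
a_r\le\varrho a_{r-1}+b\nu_r^t\ \text{ for all }r
\quad\Longrightarrow\quad a_r\le\varrho^ra_0+C_{\varrho,t}\,b\nu_r^t .
\end{equation}
Here $\nu_R=1$, and $\varrho^R$ is smaller than any power of $1/n$.

\emph{Polar forms.} For a function $\Phi$ and points $y=(y_1,\dots,y_k)$, put
\[
\Phi^\sharp(y)=\sum_{\emptyset\ne I\subset\{1,\dots,k\}}(-1)^{k-|I|}\frac{|I|^k}{k!}\,
\Phi\Big(\frac1{|I|}\sum_{i\in I}y_i\Big).
\]
For polynomials of degree at most $k$ this is the classical polar form (Ramshaw, 1989). Evaluated at independent estimates, it replaces powers of one error by products of independent errors. Koltchinskii and Li (2023) use such products in a Taylor expansion. The polar form produces them without differentiating $\Phi$.

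Section 3 gives the procedure and the theorems, Section 4 applies them to regression models, and Section 5 concludes. The proofs are in the Appendix.

\section{Selection and Treatment Effect Estimation}

Whenever an operation below is undefined, or a selected set has more than $2s$ elements, the procedure returns an arbitrary value. The proofs show that this has vanishing probability.

\subsection{Refitting on a given set}\label{refit}

Fix $U$. We define estimators of $\eta_U$ recursively, with all vectors restricted to $U$. Write $\widehat g_r$ for the average of $g(Z_i;\cdot)$ over batch $r$.

The refit of \emph{order zero} uses a graded split. It starts from the value $x_0=\eta^{\rm in}_U$ of condition A4, sets $x_r=x_{r-1}-\widehat g_r(x_{r-1})/K$, and returns $x_R$.

The refit of \emph{order $i+1$} divides its sample into $2k+1$ equal parts. From $2k-1$ parts it computes refits of order $i$, called $y=(y_1,\dots,y_k)$ and $z=(z_2,\dots,z_k)$. One further part is batch $0$, and the last part is given a graded split. Starting from the average $x_0=\bar y$, set
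\begin{equation}\label{iter}
x_r=x_{r-1}-\frac1K\Big[\widehat g_0^{\,\sharp}(y)+k\big\{\widehat g_r^{\,\sharp}(x_{r-1},z)-\widehat g_r^{\,\sharp}(\bar y,z)\big\}\Big],
\end{equation}
and return $x_R$. For $k=1$ this is a variance-reduced gradient iteration like that of Frostig et al.\ (2015). In general it approximates a Newton step whose Hessian error is independent of its gradient error.

The \emph{final refit} has order $k+1$ and gives most of the sample to batch $0$. Each of its other $2k$ parts receives the fraction
\[
\epsilon_n=\min\Big[\frac1{4k},\ \max\Big\{\frac1{\log n},\ (s/n^{1-1/m})^{1/4}\Big\}\Big].
\]

\subsection{Avoiding errors during selection}\label{select}

Estimating $v(U)$ from new data at every step would cost logarithmic factors in the signal strength. We therefore separate $v(U)$ into a linear part, which is estimated once for all $U$, and a nonlinear part with small variance. For each $T$, fix a $1/4$-net $\mathcal N_T$ of the unit sphere of $\R^T$ with at most $9^{|T|}$ points. Each of the following steps uses its own quarter of the sample.

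\medskip\noindent\textbf{Step 1 (pilot).} Use a graded split and start at $x_0=\eta^{\rm in}$. On batch $r$, estimate $G(x_{r-1})$ by a median of means $\widetilde G_r$ at level $3\ell$. Obtain $x_r$ by keeping the $5K^4s$ largest entries, in absolute value, of $x_{r-1}-\widetilde G_r/K$. This is the relaxed hard thresholding of Jain, Tewari and Kar (2014), with robust gradients as in Liu, Li and Caramanis (2019). Put $x^\circ=x_R$ and $U_0=B\cup\{j:|x^\circ_j|>\lambda\}$.

\medskip\noindent\textbf{Step 2 (curvature).} Let $h=(s\ell/n)^{1/4}$. For $u,w\in\bigcup_{|T|\le3s}\mathcal N_T$, compute the median of means of $u'\{g(Z;x^\circ+hw)-g(Z;x^\circ)\}/h$ at level $13s\ell$. Choose a matrix $\widehat J$ that minimizes the largest discrepancy between these numbers and $u'\widehat Jw$. Define the linear map $W_U$ by
\[
(W_U\gamma)_U=\widehat J_{UU}^{-1}\gamma_U,\qquad
(W_U\gamma)_j=(\gamma_j-\widehat J_{jU}\widehat J_{UU}^{-1}\gamma_U)/K\quad(j\notin U).
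\]
When $G_U(\eta_U)=0$, we have the exact decomposition
\begin{equation}\label{decomp}
v(U)=\big[\eta_U-W_U\{G(\eta_U)-G(x^\circ)\}\big]-W_UG(x^\circ).
\end{equation}

\medskip\noindent\textbf{Step 3 (linear part).} Let $M_t(U,u)$ be the median of means of $u'W_Ug(Z;x^\circ)$ at level $4t\ell$. For $t=1,\dots,3s$, call $\gamma\in\R^p$ \emph{$t$-compatible} with $U$ if
\[
|u'\gamma-M_t(U,u)|\le C_2\sqrt{t\ell/n}\quad\text{for all }u\in\mathcal N_T,\ |T|\le t\wedge s,
\]
where $C_2$ is a sufficiently large constant. Choose $\widehat\gamma(U)$ to be $t$-compatible for all $t_0\le t\le3s$, with $t_0$ as small as possible. Intersecting confidence sets over levels follows Devroye et al.\ (2016).

\medskip\noindent\textbf{Step 4 (descent).} Let $c_0=\kappa\min(1,m-1)/5$ and $q=\lceil2/c_0\rceil$. Use a graded split. In round $r$, put $U=U_{r-1}$ and divide batch $r$ into $2q+1$ equal groups, each with $k+1$ equal parts. In each group, compute refits $y_1,\dots,y_k$ of order $k$ on $U$ from the first $k$ parts. From the last part, compute the median of means at level $3\ell$ of
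\begin{equation}\label{group}
\bar y-W_U\{g^\sharp(Z;y)-g(Z;x^\circ)\}.
\end{equation}
Let $\widehat v$ be the coordinatewise median of the $2q+1$ results, minus $\widehat\gamma(U)$. Set $U_r=B\cup\{j:|\widehat v_j|>\lambda\}$.

\medskip
The selected set is $\widehat S=U_R$. The estimator $\widehat\eta$ is the final refit on $\widehat S$, computed from the whole sample.

\subsection{Main Theorems}

\begin{theorem}[Oracle properties]\label{main}
Assume A1--A5. There is a constant $C_0$ such that the following holds whenever
\[
\lambda\ge C_0\sqrt{\ell/n},\qquad \lambda/(s/n)^{m/2}\to\infty,\qquad \rho\ge2K^2\lambda .
\]
\begin{enumerate}
\item[(a)] $\Pr(\widehat S=S_0)\to1$.
\item[(b)] If also $s=o(n^{1-1/m})$, then for every sequence of unit vectors $u\in\R^{S_0}$,
\begin{equation}\label{lin}
\sqrt n\,u'(\widehat\eta-\eta_0)=-\frac1{\sqrt n}\sum_{i=1}^nu'J_0^{-1}g_{S_0}(Z_i;\eta_0)+o_p(1).
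\end{equation}
In particular, suppose that $\sigma_u^2=u'J_0^{-1}\Sigma_0J_0^{-1}u$ is bounded away from zero and the summands satisfy Lindeberg's condition. Then $\sqrt n\,u'(\widehat\eta-\eta_0)/\sigma_u\to N(0,1)$ in distribution.
\end{enumerate}
\end{theorem}

In a correctly specified regular model, $J_0=\Sigma_0$ is the Fisher information of the true submodel, so the variance is the usual oracle variance. In the range of part (b), the choice $\lambda=C_0\sqrt{\ell/n}$ meets both conditions on $\lambda$. The next theorem shows that the thresholds apply to every method, even when the model is correct and the errors are Gaussian.

\begin{theorem}[Sharpness]\label{lower}
Fix $m>1$, $r_0=1$ and $0<\kappa\le\min(1,m-1)$. There are constants $K,c>0$ with the following properties, for all sequences satisfying A1, $s\le p$ and $p\to\infty$.
\begin{enumerate}
\item[(a)] Let $\rho\le c\{\sqrt{\log p/n}+(s/n)^{m/2}\}$. There is a likelihood with a finite set of true parameter values, all satisfying A2--A5 with the same $\eta^{\rm in}$, on which every selector has worst-case error probability at least $1/2-o(1)$.
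\item[(b)] Let $s\to\infty$. There is such a family with $S_0$ known and $\rho=1$ on which every estimator of the treatment coefficient errs by at least $c(s/n)^{m/2}$ with worst-case probability at least $1/2-o(1)$. No estimator satisfies \eqref{lin} uniformly on this family unless $s=o(n^{1-1/m})$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark 1:} The condition on $s$ is thus necessary and sufficient. When $p$ is at least a power of $n$, the first term of the signal threshold is matched up to a constant. The second is matched up to a factor that may diverge arbitrarily slowly.

\medskip\noindent\textbf{Remark 2:} The range in Theorem~\ref{main}(b) cannot be reached by a penalized estimator that equals the maximum likelihood estimator on $S_0$. In Gaussian regression with $s$ regressors, for example, the latter estimates $\sigma^2$ with bias $-s\sigma^2/n$. This is negligible only if $s=o(\sqrt n)$.

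\subsection{Estimation}

Treatment effects often have the form $\theta_0=\vartheta(\eta_0)$, where $\vartheta(\eta)=\E\tau(Z;\eta)$. The doubly robust choice (Robins, Rotnitzky and Zhao, 1994) is
\begin{equation}\label{aipw}
\tau=\mu_1-\mu_0+\frac{D(Y-\mu_1)}{\pi}-\frac{(1-D)(Y-\mu_0)}{1-\pi},
\end{equation}
where $\mu_d(X;\eta)$ and $\pi(X;\eta)$ are the working regression and propensity score.

Set aside two parts of size $\lfloor n/\log n\rfloor$, and call the remainder the main part. From the first small part, compute an order-zero refit $y^\circ$ on $\widehat S$. Divide the main part into $k$ equal folds and compute final refits $y_1,\dots,y_k$ on $\widehat S$. Let $\widehat\tau_{\rm main}$ and $\widehat\tau_2$ denote averages over the main part and the second small part, and put
\[
\widehat\theta=\widehat\tau_{\rm main}(y^\circ)+\widehat\tau_2^{\,\sharp}(y)-\widehat\tau_2(y^\circ).
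\]

\begin{theorem}\label{ate}
Assume A1--A6, the conditions on $\lambda$ and $\rho$ in Theorem~\ref{main}, and $s=o(n^{1-1/m})$. Then
\[
\sqrt n(\widehat\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n
\big\{\tau(Z_i;\eta_0)-\theta_0-\nabla_{S_0}\vartheta(\eta_0)'J_0^{-1}g_{S_0}(Z_i;\eta_0)\big\}+o_p(1).
\]
\end{theorem}

\subsection{Summary of the procedure}

\begin{enumerate}
\item Choose $\lambda$ as in Theorem~\ref{main} and compute $x^\circ$, $\widehat J$ and $\widehat\gamma$ by Steps 1--3.
\item Run the $R$ rounds of Step 4 to obtain $\widehat S$.
\item Refit on $\widehat S$ to obtain $\widehat\eta$ and $\widehat\theta$.
\end{enumerate}

\section{Application to Regression Models}

Let the response model have index $w_1'\eta=\beta D+X'\alpha_Y$, and let the treatment model be logistic with index $w_2'\eta=X'\alpha_D$. The vectors $\alpha_Y$ and $\alpha_D$ may be separate, or identical as in Ertefaie et al.\ (2013).

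\begin{proposition}\label{ex}
Suppose that $u'X$ has bounded sub-Gaussian norm for all unit $u$, that the eigenvalues of $\E(w_1w_1'+w_2w_2')$ are bounded away from zero, and that $\|\eta_0\|$ is bounded. Let the working response model be one of the following:
\begin{enumerate}
\item[(i)] logistic, with binary $Y$;
\item[(ii)] Gaussian with unit scale, where $\E\{(Y-w_1'\eta_0)^2|D,X\}$ is bounded;
\item[(iii)] Laplace with unit scale, where the density of $Y-w_1'\eta_0$ given $(D,X)$ and its first $k$ derivatives are uniformly bounded, and the density is uniformly positive on bounded intervals.
\end{enumerate}
Then A2--A4 hold with $\eta^{\rm in}=0$, any $\kappa\le1/2$, and suitable $K,r_0$. In cases (i) and (ii) they hold for every $m$, and A6 holds for \eqref{aipw}.
\end{proposition}

In cases (i) and (ii), take $m>1/\epsilon$. Theorems~\ref{main} and~\ref{ate} then apply whenever
\[
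s\ell\le n^{1-\epsilon}\qquad\text{and}\qquad\rho\ge C_\epsilon\sqrt{\ell/n}.
\]
With separate coefficients, $\theta_0$ is the average treatment effect if either working model is correct. Case (iii) shows that a discontinuous score is allowed.

\medskip\noindent\textbf{Remark 3:} Only Steps 2 and 3 need exponential time. In case (i), and in case (ii) with sub-Gaussian residuals, one may instead take $\widehat J$ to be the sample Hessian at $x^\circ$ and $\widehat\gamma(U)=W_U\widehat g(x^\circ)$. The relevant scalar variables are then sub-exponential, so Bernstein's inequality gives \eqref{mom} for their ordinary averages. The union bounds in Lemma~\ref{prelim} are unchanged, and the whole procedure runs in polynomial time.

\section{Discussion}

Finite variance of the score suffices for the oracle property with exponentially many candidate covariates, at the same signal strength as in Gaussian regression. The number of active covariates that can be accommodated is determined by the smoothness of the expected score.

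The results have several limits. Sharpness refers to the class of likelihoods with given smoothness, and particular models can be easier. Our conditions are not implied by the Hellinger conditions of Ertefaie et al.\ (2013), since we quantify smoothness and assume a starting value in a region of curvature. Confounders with nonzero coefficients below the threshold are not covered. Finally, the repeated sample splitting makes the constants large, and we make no claim about performance at moderate sample sizes.

\appendix
\section{Required conditions}

Call a set or a vector \emph{sparse} if it has at most $11K^4s$ elements or nonzero entries. Call a function \emph{$m$-smooth} if its derivatives of orders $1,\dots,k$ have operator norm at most $K$, and its $k$th derivative is H\"older with exponent $m-k$ and constant $K$. Let $0<\kappa\le1$.

\begin{itemize}
\item A1. $s\ell\le n^{1-\kappa}$.
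\item A2. $G(\eta_0)=0$. For every sparse $U\supset S_0$, on $\{\eta\in\R^U:\|\eta-\eta_0\|\le r_0\}$, the map $G_U$ is the gradient of $L$, is $m$-smooth, and has Jacobian with eigenvalues in $[1/K,K]$.
\item A3. For sparse unit $u$ and sparse $\eta$ with $\|\eta-\eta_0\|\le r_0$,
\[
\E\{u'g(Z;\eta_0)\}^2\le K,\qquad
\E[u'\{g(Z;\eta)-g(Z;\eta_0)\}]^2\le K\|\eta-\eta_0\|^{2\kappa}.
\]
\item A4. A given vector $\eta^{\rm in}$ has at most $s$ nonzero entries, and $\|\eta^{\rm in}-\eta_0\|\le r_0/8$.
\item A5. $|S_0|\le s$, and $|\eta_{0j}|\ge\rho$ for $j\in S_0\setminus B$.
\item A6. On $\{\eta\in\R^{S_0}:\|\eta-\eta_0\|\le r_0\}$, the function $\vartheta$ is $m$-smooth and $\E\{\tau(Z;\eta)-\tau(Z;\eta_0)\}^2\le K\|\eta-\eta_0\|^{2\kappa}$. Also $\mathrm{var}\,\tau(Z;\eta_0)\le K$.
\end{itemize}

By A2, the map $x\mapsto x-G_U(x)/K$ has Lipschitz constant at most $1-K^{-2}$ on each of these balls. By A3, $u'g(Z;\eta)$ has variance at most $C$ there. We write $\delta_n=\sqrt{s\ell/n}\le n^{-\kappa/2}$.

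\section{Lemmas}

\begin{lemma}\label{prelim}
With probability tending to one, the following hold together.
\begin{enumerate}
\item[(i)] $\|x^\circ-\eta_0\|\le C_1\delta_n$.
\item[(ii)] $\|(\widehat J-J)_{TV}\|\le n^{-c_0}$ whenever $|T|,|V|\le3s$.
\item[(iii)] For all $|U|\le2s$ and $|T|\le s$,
\[
\|\{\widehat\gamma(U)-W_UG(x^\circ)\}_T\|\le C\sqrt{\ell(|T|+|U\sd S_0|)/n}.
\]
\end{enumerate}
Moreover, (ii) implies that for such $U,T$ and unit $u\in\R^T$, the vector $W_U'u$ is supported on $U\cup T$ and has norm at most $C$.
\end{lemma}

\begin{proof}
(i) Let $T$ index the retained entries of a vector $x$. If any entries are discarded, then $|T\setminus S_0|\ge4K^4s$. Hence in all cases $\|x_{S_0\setminus T}\|\le\|x_{T\setminus S_0}\|/(2K^2)$, and
\[
\|x_T-\eta_0\|\le\{1+1/(2K^2)\}\|(x-\eta_0)_{T\cup S_0}\|.
\]
While $x_{r-1}$ is within $r_0$ of $\eta_0$, \eqref{mom} bounds all coordinates of $\widetilde G_r-G(x_{r-1})$ by $C\sqrt{\ell\nu_r/n}$, except with probability $n^{-2}$. The set $T\cup S_0\cup\mathrm{supp}(x_{r-1})$ is sparse. Therefore
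\[
\|x_r-\eta_0\|\le\{1-1/(2K^2)\}\|x_{r-1}-\eta_0\|+C\delta_n\sqrt{\nu_r}.
\]
By \eqref{rec}, the iterates stay in the ball and (i) follows.

(ii) Condition on $x^\circ$. There are at most $e^{12s\ell}$ pairs $(u,w)$. Each difference quotient has variance at most $C/h^2$, and its mean is within $Ch^{\min(1,m-1)}$ of $u'Jw$. Since $\delta_n/h=h$, all the medians of means are within $Ch^{\min(1,m-1)}$ of $u'Jw$, except with probability $e^{-s\ell}$. The same bound, doubled, holds for $u'\widehat Jw$. An operator norm is at most twice the maximum over a pair of $1/4$-nets. As $h\le n^{-\kappa/4}$, this gives (ii). The last assertion of the lemma follows because $\|\widehat J_{UU}^{-1}\|\le2K$ and $\|\widehat J_{TU}\|\le2K$.

(iii) Condition also on $\widehat J$. For each $t$, there are at most $(p+1)^{2t}9^t\le e^{3t\ell}$ triples $(U,T,u)$ with $|U\sd S_0|\le t$, $|T|\le t$ and $u\in\mathcal N_T$. Apply \eqref{mom} to each. Except with probability $\sum_{t\ge1}e^{-t\ell}$, the vector $W_UG(x^\circ)$ is $t$-compatible for every $U$ and every $t$ between $1\vee|U\sd S_0|$ and $3s$. By its definition, so is $\widehat\gamma(U)$. Take $t=|T|\vee|U\sd S_0|$ and pass from the net to the sphere.
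\end{proof}

Let $\Gamma(U)=F(U)-F(S_0)$ and $\Gamma_*=3KC_1^2\delta_n^2$, and define
\[
\U=\{U\supset B:\ |U|\le2s,\ \Gamma(U)\le\Gamma_*\}.
\]
From here through Appendix C, the conditions on $\lambda$ and $\rho$ in Theorem~\ref{main} are in force.

\begin{lemma}\label{descent}
For $U\in\U$ we have $G_U(\eta_U)=0$ and
\begin{equation}\label{gap}
\Gamma(U)\ge\|\eta_U-\eta_0\|^2/(4K)+\lambda^2|U\sd S_0|.
\end{equation}
There is a constant $\varepsilon>0$ such that the following holds for $C_0$ large enough. Suppose that $b=o(\delta_n)$ and
\begin{equation}\label{acc}
\|\{\widehat v-v(U)\}_T\|\le\varepsilon\lambda\sqrt{|T|+|U\sd S_0|}+b\qquad\text{for all }|T|\le s.
\end{equation}
Then $U^+=B\cup\{j:|\widehat v_j|>\lambda\}$ belongs to $\U$, and $\Gamma(U^+)\le(1-c)\Gamma(U)+Cb^2$.
\end{lemma}

\begin{proof}
Write $a=\eta_U$, $v=v(U)$, $\Gamma=\Gamma(U)$, $M=S_0\setminus U$, $V=U\setminus S_0$ and $\mathcal E=L(a)-L(\eta_0)$. Strong convexity gives $2K\mathcal E\ge\|a-\eta_0\|^2\ge\rho^2|M|$, so
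\begin{equation}\label{miss}
\lambda^2|M|\le\mathcal E/(2K^3).
\end{equation}
Thus $\Gamma=\mathcal E+\frac12K\lambda^2(|V|-|M|)\ge\mathcal E/2+\frac12K\lambda^2(|V|+|M|)$, which proves \eqref{gap}. Since $\Gamma_*\to0$, the minimizer $a$ is interior and $G_U(a)=0$.

\emph{Size of the new set.} Put $\Lambda^2=\Gamma+b^2\le2\Gamma_*$. The Lipschitz bound from A2 gives $\|(v-\eta_0)_T\|\le\|a-\eta_0\|\le C\Lambda$ for $|T|\le2s$. Each $j\in U^+\sd S_0$ satisfies
\[
|\widehat v_j-\eta_{0j}|\ge\max(\lambda,|\eta_{0j}|/2).
\]
For $T\subset U^+\sd S_0$ with $|T|\le s$, it follows from \eqref{gap} and \eqref{acc} that
\[
\lambda\sqrt{|T|}\le\|(\widehat v-\eta_0)_T\|\le C\Lambda+\varepsilon\lambda\sqrt{|T|}.
\]
For $\varepsilon\le1/2$ and $C_0$ large, this forces $|T|\le C\Lambda^2/\lambda^2<s/2$. No such subset has $s$ elements, so the bound holds for $U^+\sd S_0$ itself. It also holds for $U^*\sd S_0$, where $U^*=B\cup\{j:|v_j|>\lambda\}$. The same displays give $\|v_{U^+}-\eta_0\|\le C\Lambda<r_0$.

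\emph{Majorization.} Let $\phi(T)=\sum_{j\in T}(\lambda^2-v_j^2)$. Use $L(x)\le L(a)+G(a)'(x-a)+K\|x-a\|^2/2$ at $x=v_{U^+}$. A coordinate added to $U$ contributes $-Kv_j^2/2$, and one removed contributes $Kv_j^2/2$. Hence
\begin{equation}\label{major}
F(U^+)-F(U)\le\tfrac12K\{\phi(U^+)-\phi(U)\}.
\end{equation}

\emph{Gain from the exact step.} We have $\phi(U)-\phi(U^*)\ge d_1+d_2$, where
\[
d_1=\sum_{j\in M}(v_j^2-\lambda^2)_+,\qquad d_2=\sum_{j\in V}(\lambda^2-v_j^2)_+ .
\]
Strong convexity on $\R^{U\cup S_0}$ gives $\mathcal E\le K\|G_M(a)\|^2/2=K^3\|v_M\|^2/2$. With \eqref{miss}, this yields $d_1\ge\mathcal E/K^3$. Also $d_2\ge\lambda^2|V|-\|a_V\|^2\ge\lambda^2|V|-2K\mathcal E$. Since $\Gamma\le\mathcal E+K\lambda^2|V|/2$, we obtain $d_1+d_2\ge c\Gamma$.

\emph{Loss from estimation.} Let $T=U^+\sd U^*$, so that $|T|<s$ and $\lambda^2|T|\le C\Lambda^2$. For $j\in T$, the threshold $\lambda$ lies between $|v_j|$ and $|\widehat v_j|$. With $e=\widehat v-v$, we have $\|e_T\|\le C\varepsilon\Lambda+b$, and so
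\[
\phi(U^+)-\phi(U^*)=\sum_{j\in T}|v_j^2-\lambda^2|
\le2\lambda\sqrt{|T|}\,\|e_T\|+\|e_T\|^2\le C\varepsilon\Gamma+Cb^2/\varepsilon .
\]
Fix $\varepsilon$ small and substitute in \eqref{major} to obtain the contraction. Finally, $U^+\in\U$ because $b^2=o(\Gamma_*)$.
\end{proof}

Say that a random vector $e$ has \emph{size $(\Delta,b)$ on an event $E$} if $\|e\|\le\Delta$ on $E$, and $\E\{(u'e)^21_E\}\le b^2$ for every fixed unit $u$.

\begin{lemma}\label{polar}
Let $\Phi$ be $m$-smooth on a convex set containing $a,y_1,\dots,y_k$, and put $e_i=y_i-a$. Then
\[
\Phi^\sharp(y)=\Phi(a)+\nabla\Phi(a)\bar e+Q(e)+\rem,\qquad\|\rem\|\le C\max_i\|e_i\|^m .
\]
Here $Q$ is a sum of at most $2^k$ multilinear terms of norm at most $K$, each involving two or more \emph{distinct} $e_i$. Suppose that the pairs $(e_i,1_{E_i})$ are independent and $e_i$ has size $(\Delta,b)$ on $E_i$, with $\Delta\le1$. Then $Q(e)$ has size $(C\Delta^2,C\Delta b)$ on $\bigcap_iE_i$.
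\end{lemma}

\begin{proof}
Consider a Taylor term $P(x)=T[x-a,\dots,x-a]$ of degree $j\le k$. Then
\[
|I|^kP\Big(\frac1{|I|}\sum_{i\in I}y_i\Big)=\sum_{\sigma:\{1,\dots,k\}\to I}T[e_{\sigma(1)},\dots,e_{\sigma(j)}].
\]
The alternating sum over $I$ retains only the maps onto $\{1,\dots,k\}$, which are the permutations. So $P^\sharp(y)$ is the average of $T[e_{\sigma(1)},\dots,e_{\sigma(j)}]$ over permutations. The case $j=0$ shows that the coefficients of the polar form sum to one. Taylor's theorem bounds the remainder. For the last assertion, condition on all but one argument of a term of $u'Q$. What remains is a linear form in that argument, with norm at most $C\Delta$.
\end{proof}

\begin{lemma}\label{fit}
Fix $U\in\U$, $n/\log^5n\le N\le n$ and $1\le A\le\log^4n$. Put $\Delta=A\sqrt{s/N}$. Let $x$ be a refit of order $k$ or $k+1$ whose top-level parts each have at least $cN$ observations. There is an event $E$, determined by its sample, such that $\Pr(E^c)\le C/A^2$ and $x-\eta_U$ has size
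\[
\big(C\Delta,\ C\{N^{-1/2}+\Delta^m\}\big)\quad\text{on }E.
\]
A refit of order zero from at least $cN$ observations has error of size $(C\Delta,C\Delta)$ on such an event.
\end{lemma}

\begin{proof}
Put $a=\eta_U$ and work in $\R^U$. By A1, $\Delta$ is at most a negative power of $n$. The depth of the recursion is bounded, so every refit in it uses at least a constant multiple of $N$ observations.

\emph{Order zero.} Let $\xi_r=\widehat g_r(x_{r-1})-G(x_{r-1})$. While the iterates remain in the ball, the conditional second moment of $\|\xi_r\|$ is at most $Cs\nu_r/N$. Thus $\|\xi_r\|\le\Delta\nu_r$, except with conditional probability $C/(A^2\nu_r)$. These probabilities sum to at most $C/A^2$. We have $\|x_0-a\|\le r_0/4$ and
\[
\|x_r-a\|\le(1-K^{-2})\|x_{r-1}-a\|+\Delta\nu_r .
\]
By \eqref{rec}, the iterates remain in the ball and $\|x_R-a\|\le C\Delta$.

\emph{Induction.} Suppose that order $i$ has size $(C\Delta,Cb_i)$, with $b_0=\Delta$. Work on the corresponding events for $y$ and $z$. Put $e_j=y_j-a$, $d_r=x_r-a$ and $J_a=\nabla G_U(a)$. The polynomial part in Lemma~\ref{polar} is affine in its first argument. Hence
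\[
k\{G^\sharp(x,z)-G^\sharp(\bar y,z)\}=(J_a+J_z)(x-\bar y)+O\{(\|x-a\|+\Delta)^m\},
\]
where $J_z$ depends only on $z$ and $\|J_z\|\le C\Delta$. Set
\[
H=J_a+J_z,\qquad\Pi=I-H/K,\qquad\omega=Q(e)-J_z\bar e .
\]
Then $\|\Pi\|\le1-1/(2K^2)$, $\|H^{-1}\|\le2K$ and $\|\omega\|\le C\Delta^2$. Equation \eqref{iter} becomes
\[
d_r=\Pi d_{r-1}-K^{-1}(\omega+\xi_0+\xi_r+\rem_r),\qquad
\|\rem_r\|\le C(\|d_{r-1}\|+\Delta)^m,
\]
where $\xi_0$ and $\xi_r$ are the conditionally centred errors from batches $0$ and $r$.

As before, $\|\xi_0\|\le\Delta$ and $\|\xi_r\|\le\Delta\nu_r$ hold successively, outside an event of probability $C/A^2$. Let $E$ be the intersection of all these events. As long as $\|d_{r-1}\|\le1/\log n$, the fact that $m>1$ gives
\[
\|d_r\|\le\{1-1/(4K^2)\}\|d_{r-1}\|+C\Delta\nu_r .
\]
By \eqref{rec}, $\|d_r\|\le C\Delta\nu_r\le1/\log n$, so the bound holds for every $r$. In particular, $\|d_R\|\le C\Delta$. Solving the recursion and using $\sum_r\|\Pi\|^{R-r}\nu_{r-1}^m\le C$, we get
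\begin{equation}\label{unroll}
d_R=-H^{-1}(\omega+\xi_0)-K^{-1}\sum_{r=1}^R\Pi^{R-r}\xi_r+O(\Delta^m)\qquad\text{on }E.
\end{equation}

Fix a unit $u$ and condition on $z$, which fixes $H$, $\Pi$ and $J_z$. Since $y$ is independent of $z$, Lemma~\ref{polar} bounds the $L^2$ norm of $u'H^{-1}\omega1_E$ by $C\Delta b_i$. For the term involving $\xi_r$, bound $1_E$ by the indicator of the events preceding batch $r$ and condition on the past. Its $L^2$ norm is at most $C\|\Pi\|^{R-r}\sqrt{\nu_r/N}$. The term involving $\xi_0$ contributes $CN^{-1/2}$. We may therefore take
\[
b_{i+1}=\Delta b_i+N^{-1/2}+\Delta^m .
\]
Since $\Delta^{k+1}\le\Delta^m$, the claim follows.
\end{proof}

\begin{lemma}\label{round}
Let $1\le A\le\log n$, and let $C_0$ be large enough. Condition on all data used before round $r$ of Step 4. Suppose that the conclusions of Lemma~\ref{prelim} hold and $U=U_{r-1}\in\U$. Then \eqref{acc} holds with
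\[
b=C\Delta_r^m,\qquad\Delta_r=A\nu_r\sqrt{s/n},
\]
except with probability $C/(A^2\nu_r)+C/n$.
\end{lemma}

\begin{proof}
Consider one group. Apply Lemma~\ref{fit} with $N\asymp n/\nu_r$ and with $A\sqrt{\nu_r}$ in place of $A$. The errors $e_i=y_i-\eta_U$ have size $(C\Delta_r,\bar b)$ on independent events, whose intersection $E$ satisfies $\Pr(E^c)\le C/(A^2\nu_r)$. By the conditions on $\lambda$,
\[
\bar b=C(\sqrt{\nu_r/n}+\Delta_r^m)\le\lambda(\log n)^C .
\]

Note that $W_U\widehat Jx=x$ for $x\in\R^U$. By \eqref{decomp} and Lemma~\ref{polar}, on $E$ the conditional mean of \eqref{group} is
\[
v(U)+W_UG(x^\circ)+\omega-W_U\rem,\qquad
\omega=W_U\big[\{\widehat J-\nabla G(\eta_U)\}\bar e-Q(e)\big].
\]
By \eqref{gap} and Lemma~\ref{prelim}(ii), the blocks of $\widehat J-\nabla G(\eta_U)$ with at most $3s$ rows and with columns in $U$ have norm at most $2n^{-c_0}$. Also $\Delta_r\le n^{-c_0}$. Apply Lemma~\ref{polar} in the directions $W_U'u$. For $|T|\le s$, on $E$,
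\[
\|(W_U\rem)_T\|\le C\Delta_r^m,\qquad
\|\omega_T\|\le Cn^{-c_0}\Delta_r=o(\lambda\sqrt s),
\]
and $\E(\omega_j^21_E)\le Cn^{-2c_0}\bar b^2$ for each $j$.

Call coordinate $j$ \emph{bad} in this group if $E$ holds and $|\omega_j|>\varepsilon\lambda/3$. Let $\pi_j$ be the probability of this event. Chebyshev's inequality gives $\pi_j\le n^{-c_0}$. The bound on $\|\omega_T\|$ shows that fewer than $s$ coordinates can be bad at once, so $\sum_j\pi_j\le s$. The groups are independent and identically distributed. The probability that some coordinate is bad in at least $q+1$ groups is therefore at most
\[
2^{2q+1}\sum_j\pi_j^{q+1}\le Csn^{-c_0q}\le C/n .
\]

The coefficients of the polar form sum to one. By A3, each coordinate of \eqref{group} therefore has conditional variance at most $C(\Delta_r+\delta_n)^{2\kappa}$ on $E$. By \eqref{mom}, except with probability $C/n$, the errors of all the medians of means are at most
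\[
C(\Delta_r+\delta_n)^\kappa\sqrt{\ell\nu_r/n}\le\varepsilon\lambda/3 .
\]
Outside the exceptional events, the median over groups thus differs from $v(U)+W_UG(x^\circ)$ in coordinate $j$ by at most $2\varepsilon\lambda/3+\max_{\rm groups}|(W_U\rem)_j|$. The number of groups is bounded, so the error on $T$ has norm at most $2\varepsilon\lambda\sqrt{|T|}/3+C\Delta_r^m$. Adding the error in Lemma~\ref{prelim}(iii) gives \eqref{acc} when $C_0$ is large.
\end{proof}

\section{Proofs of Theorems \ref{main} \& \ref{ate}}

\begin{proof}[Proof of Theorem~\ref{main}]
\textbf{Part (a).} Work on the event of Lemma~\ref{prelim}. Since $\rho\ge2\lambda$,
\[
\|x^\circ_{U_0}-\eta_0\|\le2\|x^\circ-\eta_0\|,\qquad
\lambda^2|U_0\setminus S_0|\le\|x^\circ-\eta_0\|^2 .
\]
Hence $|U_0|\le2s$ for $C_0\ge C_1$, and $\Gamma(U_0)\le\frac52KC_1^2\delta_n^2$. Thus $U_0\in\U$.

Choose $A\to\infty$ so slowly that $A\le\log n$ and $(A^2s/n)^{m/2}=o(\lambda)$. By A1 and $m>1$, we have $\max_r\Delta_r^m=o(\delta_n)$. Apply Lemmas~\ref{round} and~\ref{descent} in each round. The total exceptional probability is at most $C/A^2+CR/n\to0$. Outside the exceptional event, every $U_r$ is in $\U$ and
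\[
\Gamma(U_r)\le(1-c)\Gamma(U_{r-1})+C(A^2s/n)^m\nu_r^{2m}.
\]
By \eqref{rec}, $\Gamma(U_R)\le(1-c)^R\Gamma_*+C(A^2s/n)^m=o(\lambda^2)$. Now \eqref{gap} gives $U_R=S_0$.

\textbf{Part (b).} On $\{\widehat S=S_0\}$, the estimator equals the final refit on the fixed set $S_0$. It suffices to study that refit. Use Lemma~\ref{fit} with $N=\lfloor\epsilon_nn\rfloor$ and $A=1/\epsilon_n$. Writing $t_n=s/n^{1-1/m}\to0$, we have $\epsilon_n\to0$ and
\[
n\Delta^{2m}\le C(t_n/\epsilon_n^3)^m\le Ct_n^{m/4}\to0 .
\]
Consider \eqref{unroll} at order $k+1$. Its remainder is $o(n^{-1/2})$. The term $u'H^{-1}\omega$ is $O_p\{\Delta(N^{-1/2}+\Delta^m)\}=o_p(n^{-1/2})$.

For $r\ge1$, $\xi_r$ is a centred average of differences of scores at points within $C\Delta R^2$ of $\eta_0$. By A3, these terms contribute $O_p\{(\Delta R^2)^\kappa N^{-1/2}\}=o_p(n^{-1/2})$ in total.

Given $(y,z)$, the difference $u'H^{-1}\xi_0-u'J_0^{-1}\widehat g_0(\eta_0)$ is an average of $n-o(n)$ independent centred variables. On the good events their variance is at most $C\Delta^{2\kappa}$, so this difference is also $o_p(n^{-1/2})$. Finally, replacing the batch-$0$ average by the full-sample average changes it by $O_p(\sqrt{\epsilon_n/n})$ in the direction $J_0^{-1}u$. This proves \eqref{lin}. The normal limit follows from the Lindeberg--Feller theorem.
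\end{proof}

\begin{proof}[Proof of Theorem~\ref{ate}]
Again replace $\widehat S$ by $S_0$. With probability tending to one, $y^\circ$ and all $y_i$ lie within $n^{-c}$ of $\eta_0$. Since $y^\circ$ is independent of the main part, A6 gives
\[
\widehat\tau_{\rm main}(y^\circ)-\vartheta(y^\circ)=\widehat\tau_{\rm main}(\eta_0)-\theta_0+o_p(n^{-1/2}).
\]
Given $(y,y^\circ)$, the variable $\widehat\tau_2^{\,\sharp}(y)-\widehat\tau_2(y^\circ)$ has mean $\vartheta^\sharp(y)-\vartheta(y^\circ)$ and variance at most $Cn^{-1-2c\kappa}\log n$. Thus
\[
\widehat\theta-\theta_0=\{\widehat\tau_{\rm main}(\eta_0)-\theta_0\}+\{\vartheta^\sharp(y)-\theta_0\}+o_p(n^{-1/2}).
\]
Take $N$ and $\Delta$ as in the preceding proof. Lemmas~\ref{polar} and~\ref{fit} give
\[
\vartheta^\sharp(y)-\theta_0=\nabla_{S_0}\vartheta(\eta_0)'(\bar y-\eta_0)+O_p(\Delta N^{-1/2}+\Delta^m),
\]
and the last term is $o_p(n^{-1/2})$. Apply \eqref{lin} on each fold and average. The main part contains $n-o(n)$ observations, so its average can be replaced by the full-sample average.
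\end{proof}

\section{Proof of Theorem \ref{lower}}

The construction adapts the bump functions used in lower bounds for smooth functionals (Ibragimov et al., 1986; Koltchinskii and Zhilova, 2021). Here the bumps are placed in the likelihood, and we must check the smoothness of its expected score.

Let $w\in\{-1,1\}^p$ have independent symmetric entries. One entry is $2D-1$ and the others are covariates. Let $Y|w\sim N\{w'\mu(\eta),1\}$, where $\mu(\eta)=\eta-\varphi(\eta)\mathbf e_1$, the function $\varphi$ is known, and $\mathbf e_j$ denotes the $j$th coordinate vector.

\emph{The family.} Let $d=s-1\to\infty$ and $\delta=\sqrt{d/n}/8$. By the Varshamov--Gilbert bound, there is a set $\mathcal V\subset\{-1,1\}^d$ with at least $2^{d/8}$ elements and pairwise Hamming distances at least $d/8$. Discard one element if necessary, and arrange $\mathcal V$ in $N\ge2^{d/8}/3$ pairs. In each pair, give one element the label $\sigma_v=0$ and the other the label $\sigma_v=1$.

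Let $a_*$ equal $2$ in coordinates $2,\dots,s$ and zero elsewhere. Obtain $a_v$ by adding $v/(8\sqrt n)$ in those coordinates. Then $\|a_v-a_*\|=\delta$, and distinct centres are at least $\delta/\sqrt2$ apart. Fix a smooth $\chi$ that equals one on $[0,1/64]$ and zero on $[1/16,\infty)$. For a small constant $c_1$, put
\[
h=c_1\delta^m,\qquad
\varphi(\eta)=h\sum_v\sigma_v\chi(\|\eta-a_v\|^2/\delta^2),\qquad
\eta^v=a_v+\sigma_vh\mathbf e_1 .
\]
The bumps have disjoint supports, so $\|\nabla^j\varphi\|\le C_jh\delta^{-j}$ with constants free of the dimension. Also $\mu(\eta^v)=a_v$ and $\nabla\varphi(\eta^v)=0$.

\emph{The conditions.} When $\eta_0=\eta^v$,
\[
L(\eta)=\text{const}+\tfrac12\|\eta-a_v\|^2+\Psi(\eta),\qquad
\Psi=-\eta_1\varphi+\varphi^2/2 .
\]
On the support of $\varphi$ we have $|\eta_1|\le\delta/4$, so $\|\nabla^j\Psi\|\le C_jh\delta^{1-j}$. For small $c_1$, the Hessian of $L$ therefore lies between $I/2$ and $3I/2$. The derivatives of $G$ of orders $1,\dots,k$ are bounded. Over a distance $t$, the $k$th derivative changes by at most
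\[
Ch\min(\delta^{-k},\delta^{-k-1}t)\le Ct^{m-k}.
\]
This proves A2. Next, $u'g(Z;\eta)=-\{w'\nabla\mu(\eta)u\}\{Y-w'\mu(\eta)\}$, and $\nabla\mu$ is bounded and H\"older with exponent $\min(1,m-1)$. Unit linear forms in $w$ have bounded fourth moments, so A3 follows. Condition A4 holds with $\eta^{\rm in}=a_*$.

\emph{The labels cannot be tested.} Let $\Lambda_v$ be the likelihood ratio of the whole sample under regression vector $a_v$ against $a_*$. For a standard normal $\zeta$, the inequality $\cosh x\le e^{x^2/2}$ gives
\[
\E e^{\{w'(a_v-a_*)\}^2}=\E e^{\sqrt2\,\zeta w'(a_v-a_*)}\le\E e^{\zeta^2\delta^2}=(1-2\delta^2)^{-1/2}.
\]
Hence $\E_*\Lambda_v^2\le(1-2\delta^2)^{-n/2}\le e^{d/32}$. Assign the labels by independent fair coins, one for each pair. Cross terms between pairs then vanish, and
\[
\E_\sigma\E_*\Big(\frac1N\sum_{\sigma_v=1}\Lambda_v-\frac1N\sum_{\sigma_v=0}\Lambda_v\Big)^2
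\le\frac{2e^{d/32}}N\le6e^{-d/20}.
\]
Fix a labelling that meets this bound. The uniform mixtures over the two label classes have total variation distance tending to zero. Every test of $\eta_{01}=0$ against $\eta_{01}=h$ therefore has worst-case error probability at least $1/2-o(1)$. Choose $c\le1/2$ so that $h\ge2c(s/n)^{m/2}$.

\textbf{Part (b).} Take $w_1=2D-1$ and $B=\{1\}$. Then $S_0=\{1,\dots,s\}$ throughout the family, and A5 holds with $\rho=1$. Comparing an estimator of $\eta_{01}$ with $h/2$ gives a test, which proves the error bound. If $s/n^{1-1/m}\not\to0$, then $\sqrt nh$ is bounded away from zero along a subsequence. For $u=\mathbf e_1$, the leading term of \eqref{lin} is exactly standard normal. So \eqref{lin} would give a test whose error probability is bounded away from $1/2$ from below, a contradiction.

\textbf{Part (a).} Take $B=\emptyset$. If $(s/n)^{m/2}\ge\sqrt{\log p/n}$, then $s\to\infty$ and $\rho\le h$. The family above satisfies A5, and selecting $S_0$ reveals the label.

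Otherwise $\rho\le\sqrt{\log p/n}$. Take $\varphi=0$, $\eta^{\rm in}=0$, and the $p$ parameter values $\sqrt{\log p/n}\,\mathbf e_j$. Each sample law has Kullback--Leibler divergence $(\log p)/2$ from the law at zero. By Fano's inequality, the worst-case error probability is at least $1-\{(\log p)/2+\log2\}/\log p\to1/2$. \qed

\section{Proof of Proposition \ref{ex}}

Take a fixed $r_0\ge8\|\eta_0\|$, so that A4 holds. We have $g=\sum_{l=1}^2w_l\psi_l(Z,w_l'\eta)$. Here $\psi_2=\mathrm{expit}(t)-D$, and $\psi_1$ is $\mathrm{expit}(t)-Y$, $t-Y$ or $\mathrm{sign}(t-Y)$. Put
\[
H_l(t)=\E\{\psi_l(Z,w_l'\eta_0+t)\mid D,X\}.
\]
The derivatives of $H_l$ of orders $1,\dots,k+1$ are bounded. For unit vectors $u,u_1,\dots,u_j$ and $j\le k+1$, H\"older's inequality and sub-Gaussianity give
\[
|u'\nabla^jG(\eta)[u_1,\dots,u_j]|\le C\sum_l\E\Big(|u'w_l|\prod_{i\le j}|u_i'w_l|\Big)\le C .
\]
This implies $m$-smoothness.

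Also $H_l'\ge0$, and $H_l'\{w_l'(\eta-\eta_0)\}\ge c(M)>0$ on the event $|w_l'\eta_0|+|w_l'(\eta-\eta_0)|\le M$. By the Cauchy--Schwarz inequality, the complement of this event contributes at most $Ce^{-cM^2}$ to $\E(u'w_l)^2$. Taking $M$ large gives the lower bound on the Hessian, and hence A2.

The first part of A3 follows from the stated moment bounds. For Lipschitz $\psi_l$, the second moment in the second part is at most $C\|\eta-\eta_0\|^2$. For the sign score, the bounded density gives the bound $C\E\{(u'w_1)^2|w_1'(\eta-\eta_0)|\}\le C\|\eta-\eta_0\|$. On the bounded ball, both imply A3 for every $\kappa\le1/2$.

Finally, consider \eqref{aipw} in cases (i) and (ii). The function $\tau$ and each of its directional derivatives are bounded by $1+|Y-w_1'\eta_0|$, times $e^{|w_2'\eta|}$, times a polynomial in the absolute values of finitely many sub-Gaussian linear forms. These bounds have uniformly bounded second moments on the ball, which gives A6. \qed

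\end{document}
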